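# Many Windows, Few Clocks: Tight Bounds for Timed Games with Window Parity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main, Randour and Sproston introduced timed window parity objectives to put deadlines on parity conditions in timed games. They solve a game with $n$ clocks (including the global clock) and a conjunction of $k$ such objectives by adding one clock per objective. This puts a factor $(n+k)!$ in the running time.

We determine how far these costs can be reduced. For controllers that access time through clock constraints, $\min(k,2n)$ additional clocks always suffice. For direct objectives and $n\ge2$, exactly this many are needed in the worst case, even with infinite memory and any fixed granularity. For prefix-independent objectives and $n\geq 3$, at least $\min(k,2n-2)$ are needed. We also replace the factor $(n+k)!$ by $n!\,n^k$, and show unconditionally that a factor $n^{\Omega(k)}$ must remain: for every fixed $n\ge4$, no deterministic Turing machine solves these games in time $(n-2)^{k/5}$ times a polynomial, even with two priorities and windows of size one.

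## 1 Introduction

**Timed games with windows.** A parity objective lets a system postpone its response to an odd priority for as long as it likes. The window mechanism [7, 5] bounds this delay. Main, Randour and Sproston [14] brought it to timed games. Their *direct* objective asks that every point of a play start a window, lasting less than $\lambda$ time units, whose least priority is even. The *prefix-independent* variant asks this from some point on. They proved that games with conjunctions of $k$ such objectives are EXPTIME-complete, as in the untimed case.

**The cost of a window.** The algorithm of [14] adds $k$ clocks to the game, one for the pending window of each dimension. These clocks are paid for twice. The synthesized controller must run them, and the algorithm must consider all orderings of their fractional parts. By contrast, safety controllers need no clock of their own [9], and for parity objectives the clocks of the game and a global clock suffice [11, 15]. We ask how much of the extra cost is inherent.

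**Contributions.** Let $n$ be the number of clocks of the game, including the global clock. We prove the following, summarized in Theorem 12.

1. *Clocks.* If the system can win, it has a finite-memory controller with $\min(k,2n)$ private clocks (Theorem 7). For direct objectives, this is optimal for all $k\geq1$ and $n\ge2$. For prefix-independent objectives and $n\geq3$, it is optimal up to an additive 2 (Theorem 8). Controllers here read clocks through constraints, including diagonal ones, and do no arithmetic on exact clock values (Definition 1).
2. *Time.* With $d$ priorities and window sizes $\lambda_i$, the game can be solved in time polynomial in its size, in the region bound of the *original* game, and in $\prod_{i\le k}(8dn\lambda_i)$ (Theorem 7). The factor $n^{\Omega(k)}$ cannot be avoided, and this needs no complexity assumption (Theorem 10).
3. *Memory.* For direct objectives and fixed $n\geq4$, controllers with a fixed number of clocks and a fixed granularity may need $(n-2)^k/k^{O(1)}$ memory states (Proposition 11). On the same games, our construction uses $(16n)^k k^{O(1)}$ states.

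The upper bounds rest on one principle. The system may advance its own deadlines, even after every round, provided that no deadline crosses a date at which a clock of the game has an integer value. Deadlines with the same fractional part can then share a clock.

**Comparison.** To our knowledge, the best previous bounds for these objectives are those of [14]: $k$ additional clocks, and a running time that is $2^{\Theta(k\log k)}$ times a polynomial when the number of clocks, the constants, the priorities and the window sizes are bounded. In that regime we obtain a constant number of clocks and time $2^{O(k)}$ times a polynomial.

Dense time does not change the complexity class of the problem [14], but our lower bound shows that it changes the base of the exponential. With bounded priorities and window sizes, that base is a constant for untimed games [5]. For timed games it is $n^{\Theta(1)}$.

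**Outline.** Section 2 fixes the model. Section 3 restates window objectives in terms of deadlines and defines rounding. Section 4 proves the upper bounds, and Section 5 the lower bounds.

**Related work.** The sequel [15] treats windows whose size is existentially quantified. The idea closest to our rounding is LU-simulation for reachability in timed automata [3, 18], where the order between two clocks that are only bounded from above is irrelevant. We use this idea in games, where time divergence and responsibility for convergence must also be preserved, and we use it to remove clocks from the controller.

Our finite game follows the pattern of [11, 8]. Synthesis with a prescribed number of clocks is studied as a decision problem in [12, 10]. The maps that we call warps are the timed automorphisms of [4]. Unconditional time bounds for games go back at least to [6, 1]. Storing a machine's tape in windows appears in [7, 5], and making lossy counters exact by checking their sum is a standard device (see, e.g., [16]).

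## 2 Preliminaries

**Timed games.** We use the model of [11, 14]. A *timed game* (TG) $\mathcal G$ is a deterministic timed automaton [2] whose actions are divided between the system $\mathcal P_1$ and the environment $\mathcal P_2$. It has a set $L$ of locations and a set $C$ of $n$ clocks. Guards and invariants are conjunctions of constraints $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. As in [14], $C$ contains a global clock $\gamma$, which is never reset and may occur in constraints. All clocks start at $0$, and the initial invariant holds.

Let $c_x\ge1$ bound the constants compared with $x$. We write
$$R=n!\,2^n\prod_{x\in C}(2c_x+1)$$
for the region bound used in [14].

**Dates and plays.** We work with absolute dates rather than delays. A *state* is a triple $(\ell,t,r)$, where $t$ is the current date and the *stamp* $r(x)$ is the date of the last reset of $x$. Thus $x$ has value $t-r(x)$, and $r(\gamma)=0$.

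A *move* $(\tau,a)$ waits until date $\tau\ge t$ and then performs the action $a$, or does nothing if $a=\bot$. Whether it is enabled, and its successor, depend only on $\ell,r,\tau$ and $a$. If $(\tau,a)$ is enabled, so is $(\tau',\bot)$ for every $\tau'\in[t,\tau]$.

In a *round*, each player $\mathcal P_i$ proposes an enabled move $(\tau_i,a_i)$, with one of its own actions or $\bot$. The earlier move is executed, and a tie may go either way. Player $\mathcal P_1$ is *responsible* for the round if $\tau_1\le\tau_2$ and the new state is the successor under its move. A round *ticks* if it increases $\lfloor t\rfloor$.

A *play* is an infinite sequence of rounds from the initial state, and a *history* is a finite one. A play is *time-divergent* if infinitely many rounds tick. It is *winning* for an objective if it is time-divergent and satisfies the objective, or if it is time-convergent and $\mathcal P_1$ is responsible for finitely many rounds. A strategy maps histories to moves, and is winning if all plays consistent with it are. The *realizability problem* asks whether $\mathcal P_1$ has a winning strategy.

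**Window objectives.** Fix priority functions $p_i\colon L\to\{0,\dots,d-1\}$ and integers $\lambda_i\ge1$, for $1\le i\le k$. Position $j$ of a play with states $(\ell_j,t_j,r_j)$ is *good* in dimension $i$ if there is $j'\ge j$ such that
$$t_{j'}<t_j+\lambda_i\qquad\text{and}\qquad \min_{j\le e\le j'}p_i(\ell_e)\text{ is even}.$$
The direct objective $\mathsf{GDTW}$ requires all positions to be good in all dimensions. The prefix-independent objective $\mathsf{GTW}$ allows finitely many exceptions. By [14, Section 3.3], these agree with the original definitions, which also quantify over the instants between positions.

**Controllers.** A strategy remembers every date exactly. To count clocks, we need a model in which time is accessed only through them.

**Definition 1.** A *controller with $m$ clocks and granularity $1/N$* has a set $Y$ of $m$ private clocks, initially $0$, and a possibly infinite set of memory states, one of which is initial. A *region* is a class of valuations of $C\cup Y$ that agree on all constraints $x\sim c$ and $x-y\sim c$ with $c\in\frac1N\mathbb Z$. Each round proceeds as follows.

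1. From its memory state and the current region, the controller selects $a$, which is an action of $\mathcal P_1$ or $\bot$, and a set of regions. Player $\mathcal P_1$ may propose any move $(\tau,a)$ such that the valuation at date $\tau$ lies in a selected region. There must be such a move, and all such moves must be enabled.
2. From its memory state, the regions at the start and at the end of the delay, and the executed action, the controller selects a new memory state and a subset of $Y$ to reset.

The controller is *winning* if all plays that it allows are winning.

There is no bound on the constants $c$. A controller can therefore compare the fractional parts of all clocks, as is customary for $\gamma$. It can also use $\bot$ to wake up and reset a clock. A winning controller clearly yields a winning strategy.

**Warps.** An *$N$-warp* is an increasing bijection $h\colon\mathbb R\to\mathbb R$ such that $h(s+1/N)=h(s)+1/N$ for all $s$. A *warp* is a $1$-warp, so every $N$-warp is a warp. We apply warps componentwise and put $h(\infty)=\infty$.

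Two finite families of dates are related by an $N$-warp if and only if they satisfy the same constraints $s-s'\sim c$ with $c\in\frac1N\mathbb Z$. (For the "if" direction, match their translates and interpolate.) In particular, a warp that fixes $0$ maps rounds to rounds with the same locations, actions and responsibility. An $N$-warp also preserves the regions of granularity $1/N$.

Let $\alpha<e\le e'<\beta\le\alpha+1/N$. The *squeeze of $e'$ to $e$ in $(\alpha,\beta)$* is the $N$-warp $g$ that maps $e'$ to $e$, is affine on $[\alpha,e']$ and on $[e',\beta]$, and is the identity outside $(\alpha,\beta)+\frac1N\mathbb Z$. It satisfies $g(s)\le s$ for all $s$. In Sections 3 and 4, $N=1$.

## 3 Deadlines

We first recall, in terms of dates, how [14] tracks one window per dimension. We then define the operation that lets windows share clocks.

### 3.1 Tracking windows

A *configuration* $(\ell,t,r,q,D)$ extends a state with two vectors. The entry $q_i$ is the least priority of the current window in dimension $i$. The *deadline* $D_i$ is a date if $q_i$ is odd, and is $\infty$ if $q_i$ is even. The *fresh* configuration over a state has $q_i=p_i(\ell)$, and $D_i=t+\lambda_i$ whenever $q_i$ is odd.

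A round leading to $(\ell',t',r')$ is *late* if $D_i\le t'$ for some $i$. Otherwise, the *update* of the configuration is given by
$$(q_i',D_i')=\begin{cases}(\min\{q_i,p_i(\ell')\},\ D_i)&\text{if $q_i$ is odd,}\\ (p_i(\ell'),\ t'+\lambda_i)&\text{if $q_i$ is even,}\end{cases}$$
except that $D_i'=\infty$ whenever $q'_i$ is even.

A *tracking* of a play is a sequence of configurations over its states, starting with the fresh one. After each round, it does one of two things:

- it *restarts*, by taking the fresh configuration;
- if the round is not late, it may instead take the update, with some finite deadlines possibly decreased.

The *exact* tracking restarts only after late rounds and never decreases a deadline. The next lemma is a form of the inductive property of windows from [14].

**Lemma 2.**

(a) *A time-divergent play that has a tracking with no (resp. finitely many) restarts satisfies $\mathsf{GDTW}$ (resp. $\mathsf{GTW}$).*

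(b) *If a play satisfies $\mathsf{GDTW}$ (resp. $\mathsf{GTW}$), its exact tracking has no (resp. finitely many) restarts.*

*Proof.* Fix $i$, and cut the positions into blocks, before each restart and after each position where $q_i$ is even. In a block starting at $j$, the entry $q_i$ is the least priority since $j$. If $D_i$ is finite, then $D_i\le t_j+\lambda_i$, with equality in the exact tracking.

(a) After the last restart, no round is late. Since time diverges, each block starting at some $j$ from then on ends at a position $j'$ with $t_{j'}<t_j+\lambda_i$. The priority $p_i(\ell_{j'})$ is even and is the least in the block. Hence $j'$ witnesses that all positions of the block are good.

(b) If a round is late in dimension $i$, the first position of the block that it terminates is not good. Different restarts yield different such positions. ∎

### 3.2 Rounding

Given a configuration, let
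$$\Gamma=\bigcup_{x\in C}(r(x)+\mathbb Z),\qquad \Delta=\bigcup_{D_i<\infty}(D_i+\mathbb Z).$$
Note that $\mathbb Z\subseteq\Gamma$. The connected components of $\mathbb R\setminus\Gamma$ are the *gaps*. *Rounding* replaces each deadline lying in a gap by the least point of $\Delta$ in that gap. For example, with stamps $0$ and $0.5$, the deadlines $(2.1,\,3.4,\,2.7,\,5.9)$ become $(2.1,\,3.1,\,2.7,\,5.7)$.

The next lemma says that a warp invisible to the game achieves at least the effect of rounding.

**Lemma 3.** *Let $D^\circ$ be the result of rounding $D$. There is a warp $g$ that fixes $\Gamma$ pointwise and satisfies $g(D)\le D^\circ$ and $g(s)\le s$ for all $s$.*

*Proof.* For each gap within $(0,1)$ that meets $\Delta$, squeeze its greatest point of $\Delta$ to its least one. Compose these squeezes. ∎

A configuration is *tidy* if $\Delta$ meets each gap at most once. It is *almost tidy* if $\Delta\setminus(t+\mathbb Z)$ does. Fresh and rounded configurations are tidy. Modulo $1$, there are at most $n$ gaps and at most $n-1$ non-integer points of $\Gamma$. Counting also the class of $t$, we obtain:

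> $(\ast)$ In an almost tidy configuration, the non-integer deadlines fall into at most $\min(k,2n)$ classes modulo $1$.

## 4 Reduction

We proceed in three steps. We show that $\mathcal P_1$ loses nothing by keeping all configurations almost tidy. We then take a finite quotient, and finally turn strategies of the quotient into controllers. Throughout, the objective is $\mathsf{GDTW}$ (resp. $\mathsf{GTW}$).

### 4.1 The rounded game

Rounding may move a deadline into the past when the current date lies in a gap. We therefore let $\mathcal P_1$ postpone rounding as long as it acts without delay.

In the *rounded game*, the players play $\mathcal G$ while $\mathcal P_1$ builds a tracking, subject to two rules.

- **(R1)** Player $\mathcal P_1$ proposes only dates $\tau\le\lfloor t\rfloor+1$. If the configuration is not tidy, it must propose $\tau=t$.
- **(R2)** After a round, $\mathcal P_1$ may always *restart*. If the round is not late, it may instead *round* the update, or *keep* the update provided that it is almost tidy.

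Player $\mathcal P_1$ wins a time-divergent play if it has no (resp. finitely many) restarts. It wins a time-convergent play if it is responsible for finitely many rounds.

Every configuration of this game is almost tidy. Its finite deadlines satisfy $t-1<D_i\le t+\lambda_i$, because rounding moves a deadline by less than $1$.

**Lemma 4.** *If $\mathcal P_1$ wins $\mathcal G$, then it wins the rounded game.*

*Proof.* Let $\sigma$ be a winning strategy. We may assume that $\sigma$ never proposes a date beyond $u=\lfloor t\rfloor+1$. Indeed, replace such a proposal by $(u,\bot)$ and, if this move is executed, continue as though $\mathcal P_2$ had interrupted $\sigma$ with it. Each resulting play has the same states as a play consistent with $\sigma$. The additional rounds for which $\mathcal P_1$ is responsible all tick, so a time-convergent play has only finitely many.

Player $\mathcal P_1$ now maintains a *virtual* history consistent with $\sigma$, together with its exact tracking. We mark virtual quantities with a star, and write $(\tau^*,a)$ for the next move of $\sigma$. Before each round, the virtual and actual configurations have the same $\ell$ and $q$, and there is a warp $h$ such that
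$$h(r^*)=r,\qquad h(D^*)\le D,\qquad h(t^*)\le t\le h(\tau^*),\tag{1}$$
with $h(\tau^*)=t$ if the actual configuration is not tidy. Initially, $h$ is the identity.

Player $\mathcal P_1$ proposes $(h(\tau^*),a)$, which is enabled. Since $r^*(\gamma)=r(\gamma)=0$, the warp $h$ fixes all integers, so the proposal obeys (R1).

Suppose that $\mathcal P_2$ proposes $(\tau_2,b)$. As $h^{-1}(\tau_2)\ge t^*$, the move $(h^{-1}(\tau_2),b)$ is enabled in the virtual state. We extend the virtual history with it and resolve a tie in the same way. The two rounds have the same responsibility, and $h$ maps the new virtual state to the new actual state.

If the virtual round is late, $\mathcal P_1$ restarts. Both configurations are then fresh, and (1) holds with the same $h$.

Otherwise, the actual round is not late either, since $h(D^*)\le D$. From now on, the notation refers to the two updates and to the next move of $\sigma$. We have $h(r^*)=r$, $h(D^*)\le D$ and $h(t^*)=t\le h(\tau^*)$. There are two cases.

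**Case 1: some $u\in\Gamma$ satisfies $t\le u\le h(\tau^*)$.** Player $\mathcal P_1$ rounds, so the new configuration is tidy. With $g$ from Lemma 3,
$$g(h(D^*))\le g(D)\le D^\circ,\qquad g(t)\le t\le u=g(u)\le g(h(\tau^*)).$$
Hence $g\circ h$ satisfies (1).

**Case 2: $t$ and $h(\tau^*)$ lie in the same gap.** As $t\notin\Gamma$, the last round reset no clock, so $\Gamma$ is unchanged. All new deadlines lie in $t+\mathbb Z$. By (R1), the previous configuration was tidy, or it was almost tidy with the same date $t$. The update is therefore almost tidy, and $\mathcal P_1$ keeps it. Let $g$ squeeze $h(\tau^*)$ to $t$ in their gap. Then $g\circ h$ satisfies (1) and maps $\tau^*$ to $t$.

The actual and virtual plays have the same ticks, responsibilities and restarts. The virtual play is winning in $\mathcal G$, so Lemma 2(b) shows that the actual play is winning in the rounded game. ∎

### 4.2 A finite game

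Two configurations $(\ell,t,r,q,D)$ and $(\ell,t',r',q,D')$ are *equivalent* if there is a warp $h$ with $h(t)=t'$ and $h(D)=D'$ such that, for each $x\in C$,

- either $h(r(x))=r'(x)$,
- or $h(r(x))-r'(x)\in\mathbb Z$ and the value of $x$ exceeds $c_x$ in both configurations.

Such a warp maps $\mathbb Z$, $\Gamma$ and $\Delta$ onto $\mathbb Z$, $\Gamma'$ and $\Delta'$.

A discrete set of dates divides $\mathbb R$ into *cells*: its points and the open intervals between them. The *slots* of a configuration are the non-empty intersections of $[t,\infty)$ with the cells of $\Gamma\cup\Delta$, numbered in order from $0$.

**Lemma 5.** *The configurations of the rounded game fall into at most*
$$V=|L|\cdot R\cdot\prod_{i=1}^k(8dn\lambda_i)$$
*classes. The class of a configuration, the slot number of $\tau$ and the action $a$ determine whether $(\tau,a)$ is enabled, whether it obeys (R1), and whether its execution ticks. They also determine the options in (R2) and the class that each option produces.*

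*Proof.* For each clock $x$, record the integer part of its value, capped at $c_x+1$. Record also the weak order of $0$ and the fractional parts of the clock values. This gives at most $R$ possibilities.

For each $i$, record $q_i$. If $D_i$ is finite, record which cell of $\Gamma\cup(t+\mathbb Z)$ contains it, counting from $t$. Since $D_i\in(t-1,t+\lambda_i]$, there are at most $2(n+1)(\lambda_i+1)\le8n\lambda_i$ such cells.

Each of these cells contains at most one point of $\Delta$. Hence two configurations with the same location and records are equivalent, by interpolation. This proves the bound.

Now let $h$ witness an equivalence, and let $\tau,\tau'$ have the same slot number in the respective configurations. Then $h(\tau)$ and $\tau'$ lie in the same cell of $\Gamma'\cup\Delta'$. Compose $h$ with a warp that fixes $\Gamma'\cup\Delta'$ pointwise and maps $h(\tau)$ to $\tau'$. The composite shows that the same guards and invariants hold at $\tau$ and $\tau'$, and that lateness and ticks agree. It commutes with updating, restarting and rounding, and preserves almost tidiness. It thus witnesses the equivalence of the results.

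Finally, (R1) depends only on slot numbers. Indeed, $\lfloor t\rfloor+1\in\Gamma$, and if an almost tidy configuration is not tidy, then $t\in\Delta$ and slot $0$ is $\{t\}$. ∎

We define a finite turn-based game $\mathcal F$ on these classes. A step has three parts.

1. Player $\mathcal P_1$ picks a slot number $j$ and an action $a$ (its own or $\bot$) that are enabled and obey (R1).
2. Player $\mathcal P_2$ either executes $(j,a)$, in which case the step is *blamed*, or executes an enabled pair $(j',b)$ with $j'\le j$ and $b$ its own action or $\bot$.
3. Player $\mathcal P_1$ picks an option from (R2).

The winning condition is that of the rounded game, with blamed steps in place of responsibility.

This is a parity condition once we add a bit that is set by restarts. For $\mathsf{GTW}$ the bit is cleared after each tick, and for $\mathsf{GDTW}$ it is never cleared. A ticking step has priority $1$ if the bit is set and $2$ otherwise. Any other step has priority $3$ if it is blamed and $4$ otherwise. Parity games with four priorities are solvable in polynomial time and admit positional winning strategies [17].

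**Lemma 6.** *If $\mathcal P_1$ wins the rounded game, then it wins $\mathcal F$.*

*Proof.* Player $\mathcal P_1$ maintains a play of the rounded game consistent with a winning strategy. When that strategy proposes $(\tau,a)$, it picks $a$ and the slot of $\tau$. A blamed step is matched by the round in which $\mathcal P_2$ proposes $(\tau,\bot)$ and loses the tie. An answer $(j',b)$ is matched by letting $\mathcal P_2$ execute $b$ at a date of slot $j'$ that is at most $\tau$. Ticks and restarts agree, and $\mathcal P_1$ is responsible for every round that matches a blamed step. ∎

### 4.3 Translating strategies into controllers

**Theorem 7.** *For $\mathsf{GDTW}$ and $\mathsf{GTW}$, realizability is decidable in time polynomial in $V$ and the size of the input. If $\mathcal P_1$ wins, it has a winning controller with $m=\min(k,2n)$ clocks, granularity $1$ and at most $2V\cdot m!$ memory states.*

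*Proof.* Suppose that $\mathcal P_1$ has a positional winning strategy in $\mathcal F$. We describe a controller together with a tracking of each play that it allows.

The controller stores the class of the current configuration and the bit. It also stores an injective assignment of private clocks to the classes modulo $1$ of non-integer deadlines, such that the stamp of each assigned clock belongs to its class. By $(\ast)$, there are at most $m!$ assignments. Initially, all finite deadlines are integers.

The set $\Gamma\cup\Delta$ consists of the dates at which a clock of $C$ or an assigned clock has an integer value. The regions at dates $t$ and $\tau$ therefore determine the slot number of $\tau$. When the strategy picks $(j,a)$, the controller allows $a$ at all dates of slot $j$.

After the round, the controller determines the matching step of $\mathcal F$. If the round ended in slot $j$ and the executed action had the same effect as $a$, it takes the blamed step. This covers every round for which $\mathcal P_1$ is responsible. Otherwise, $\mathcal P_2$ executed some $b$ in a slot $j'\le j$, and the controller takes the step $(j',b)$. It then applies the option from (R2) that the strategy prescribes. By Lemma 5, this yields the new class.

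Each new deadline is congruent modulo $1$ to an old deadline or to the new date $t'$. The old class and the step determine these congruences, because the warp in the proof of Lemma 5 preserves them. Surviving classes keep their clocks. Only the class of $t'$ can need a new clock. In that case an unassigned clock exists by $(\ast)$, and the controller resets it.

Every allowed play thus corresponds to a winning play of $\mathcal F$. If it is time-divergent, it satisfies the objective by Lemma 2(a). Otherwise, $\mathcal P_1$ is responsible for finitely many rounds. The controller is winning.

Together with Lemmas 4 and 6, this shows that $\mathcal P_1$ wins $\mathcal G$ if and only if it wins $\mathcal F$. Rule (R1) leaves $O(n)$ slots per class, and successors can be computed on rational representatives. Hence $\mathcal F$ can be built and solved within the stated time. ∎

## 5 Lower bounds

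We treat clocks, time and memory in turn. All games in this section use only the priorities $0$ and $1$, and every edge has its own action. The direct objective then says that every stay in priority $1$ in dimension $i$ ends in less than $\lambda_i$ time units.

Since all plays of a winning strategy or controller must be winning, we may let $\mathcal P_2$ see the proposal of $\mathcal P_1$ and resolve ties. We use two behaviors.

- Player $\mathcal P_2$ *yields* by answering $(\tau,a)$ with $(\tau,\bot)$ and losing the tie. Then $\mathcal P_1$ is responsible for the round. Against a winning strategy or controller, yielding forever therefore produces a time-divergent play.
- Player $\mathcal P_2$ *insists* on $(\tau,b)$ by proposing it repeatedly and winning ties. For the same reason, after finitely many rounds either this move is executed or $\mathcal P_1$ takes an edge. If $\tau$ is the current date, the move is executed at once.

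### 5.1 Clocks

The count in $(\ast)$ has three sources: the gaps, the stamps of resettable clocks, and the current date. We build a game in which all three are needed at the same instant.

**Theorem 8.** *Let $k\ge1$.*

(a) *For every $n\ge2$, there is a TG with $n$ clocks and $k$ dimensions in which $\mathcal P_1$ wins $\mathsf{GDTW}$, and every controller winning for $\mathsf{GDTW}$ has at least $\min(k,2n)$ clocks.*

(b) *For every $n\ge3$, there is a TG with $n$ clocks and $k$ dimensions, with $\gamma$ in no constraint, in which $\mathcal P_1$ wins $\mathsf{GDTW}$, and every controller winning for $\mathsf{GTW}$ has at least $\min(k,2n-2)$ clocks.*

*Both bounds hold for any memory and granularity. The games have two priorities, window sizes $2$ and constants at most $3$.*

*Proof.* **The game for (a).** The clocks are $x_0=\gamma,x_1,\dots,x_{n-1}$. There are $2n$ dimensions, named $A_1,\dots,A_{n-1}$, $B_0,\dots,B_{n-1}$ and $E$. If $k<2n$, we retain any $k$ of them in the objective. If $k>2n$, we add dimensions of constant priority $0$. We may thus assume $k\le2n$.

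The initial location is $\ell_0$, and all invariants are true. The first part of the game raises the dimensions one by one.

| Owner | Edge | Guard | Reset | Raises |
|---|---|---|---|---|
| $\mathcal P_2$ | $\ell_{2j}\to\ell_{2j+1}$, for $0\le j<n$ | $x_j>0\wedge x_0<1$ | | $B_j$ |
| $\mathcal P_2$ | $\ell_{2j-1}\to\ell_{2j}$, for $1\le j<n$ | $x_0<1$ | $x_j$ | $A_j$ |
| each player | $\ell_{2n-1}\to\ell_{2n}$ | $x_0>1$ | | $E$ |
| $\mathcal P_1$ | $\ell_i\to\mathsf{done}$, for $i<2n-1$ | $x_0\ge1$ | | |
| $\mathcal P_1$ | $\ell_{2n}\to\mathsf{done}$ | true | | |

In the second part, $\mathcal P_2$ may test one dimension $X$. Here $1\le j<n$.

| Owner | Edge | Guard | Reset |
|---|---|---|---|
| $\mathcal P_2$ | $\ell_{2n}\to\mathsf{test}_X$ | true | $x_1$ if $X=B_0$ |
| $\mathcal P_1$ | $\mathsf{test}_E\to\mathsf{done}$ | $x_0>3$ | |
| $\mathcal P_1$ | $\mathsf{test}_{B_0}\to\mathsf{done}$ | $x_1>1$ | |
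| $\mathcal P_1$ | $\mathsf{test}_{B_j}\to\mathsf{done}$ | $x_j>2$ | |
| $\mathcal P_1$ | $\mathsf{test}_{A_j}\to\mathsf{done}$ | $x_j\ge1$ | |
| $\mathcal P_2$ | $\mathsf{test}_{A_j}\to\mathsf{test}'_{A_j}$ | $x_j<1$ | $x_j$ |
| $\mathcal P_1$ | $\mathsf{test}'_{A_j}\to\mathsf{done}$ | $x_j>1$ | |

A dimension raised on entering $\ell_i$ has priority $1$ in $\ell_i,\dots,\ell_{2n}$ and in its own test locations. It has priority $0$ elsewhere.

Write $u_0$ for the starting date, $u_j$ and $w_j$ for the dates at which $A_j$ and $B_j$ are raised, and $T$ for the date at which $E$ is raised. The guards ensure $u_j<w_j<u_0+1$ for $0\le j<n$.

**Player $\mathcal P_1$ wins.** In $\ell_i$ with $i<2n-1$, it proposes to exit at date $u_0+1$. In $\ell_{2n-1}$, it proposes its edge for a date in $(u_0+1,w_0+1)$. In $\ell_{2n}$, it proposes to exit at once. Thus $u_0+1<T<w_0+1$, and all untested dimensions return to priority $0$ before $u_0+2$. In the test locations, it exits at the following dates.

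| $\mathsf{test}_E$ | $\mathsf{test}_{B_0}$ | $\mathsf{test}_{B_j}$ | $\mathsf{test}_{A_j}$ | $\mathsf{test}'_{A_j}$, entered at $\tau<u_j+1$ |
|---|---|---|---|---|
| in $(u_0+3,T+2)$ | in $(T+1,w_0+2)$ | in $(u_j+2,w_j+2)$ | at $u_j+1$ | in $(\tau+1,u_j+2)$ |

All these intervals are non-empty, and each exit precedes the deadline of the tested dimension. When interrupted by $\bot$, player $\mathcal P_1$ repeats its proposal. In $\mathsf{done}$, it proposes to wait one time unit. This strategy is winning.

**A dimension without a clock.** Suppose that a winning controller has $m<k$ clocks and granularity $1/N$. In the rest of the proof, congruence is modulo $1/N$. We establish the following claim.

> Every allowed history $H$ that ends in $\ell_0$ with $x_0=0$ has an allowed extension to $\mathsf{done}$ in which, after $H$, some retained dimension has priority $1$ for at least $2$ consecutive time units.

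Let $u_0$ be the last date of $H$. Choose $0<\eta<1/N$ such that no date of a state of $H$ is congruent to a point of $J=(u_0,u_0+\eta)$. By insisting, $\mathcal P_2$ takes its edges at dates
$$w_0<u_1<w_1<\dots<u_{n-1}<w_{n-1}$$
in $J$. It then insists on entering $\ell_{2n}$ at a date in $(u_0+1,w_0+1)$. Whichever player takes that edge, $T$ lies in this interval. Call the resulting history $H_1$. The sets
$$I_E=(u_0,T-1],\qquad I_{B_0}=(T-1,w_0],\qquad I_{A_j}=\{u_j\},\qquad I_{B_j}=(u_j,w_j]\quad(j\ge1)$$
are disjoint subsets of $J$. As $m<k$, there is a retained dimension $X$ such that, at the end of $H_1$, no private clock has a stamp congruent to a point of $I_X$.

Let $w$ be the date at which $X$ was raised. We find an allowed history $H_2$ extending $H_1$, and a date $\alpha<w$, with two properties.

(i) We have $(\alpha,w]\subseteq J+\mathbb Z$, and no stamp of $C\cup Y$ at the end of $H_2$ is congruent to a point of $(\alpha,w]$.

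(ii) $H_2$ has an allowed continuation in which $X$ keeps priority $1$ until $\mathsf{done}$ is entered at a date $T'>\alpha+2$.

*Case $X=E$, $B_0$ or $B_j$ with $j\ge1$.* Take $H_2=H_1$, and $\alpha=u_0+1$, $T-1$ or $u_j$ respectively. Then $(\alpha,w]$ is congruent to $I_X$. The stamps of $C$ are among $0,u_0,\dots,u_{n-1}$, so (i) holds. For (ii), $\mathcal P_2$ moves to $\mathsf{test}_X$ at date $T$ and then yields. The controller must eventually exit, and the guard gives $T'>\alpha+2$.

*Case $X=A_j$.* Choose $\tau\in(T,u_j+1)$ such that no stamp at the end of $H_1$ is congruent to a point of $(\tau,u_j+1)$. Player $\mathcal P_2$ moves to $\mathsf{test}_X$ at date $T$, and insists on moving to $\mathsf{test}'_X$ at date $\tau$. Player $\mathcal P_1$ cannot exit before $u_j+1$, so this succeeds. This defines $H_2$, and we take $\alpha=\tau-1$.

The only stamp of $H_1$ congruent to a point of $(\alpha,u_j]$ was that of $x_j$, which has now been reset. All new stamps lie in $[T,\tau]$, a subset of $J+1$ disjoint from $(\tau,u_j+1]$. This proves (i). When $\mathcal P_2$ yields, the controller exits at a date $T'>\tau+1=\alpha+2$, which proves (ii).

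**Fooling the controller.** Choose $\beta>w$ such that (i) remains true with $(\alpha,\beta)$ in place of $(\alpha,w]$. Let $w'=\min(w,T'-2)$, so that $w'>\alpha$. Let $g$ be the $N$-warp that squeezes $w$ to $w'$ in $(\alpha,\beta)$. It fixes the dates of the states of $H$ and all stamps at the end of $H_2$.

Apply $g$ to the rounds of $H_2$ that follow $H$. The controller observes the same regions and actions, so the new history is allowed. It ends with the same location, memory state, region and stamps as $H_2$, at a date that is no later. The continuation from (ii) is therefore still allowed, with its dates *unchanged*. Now $X$ has priority $1$ from $w'$ to $T'\ge w'+2$. This proves the claim.

For (a), apply the claim to the empty history and let $\mathcal P_2$ yield afterwards. The resulting play is not winning, a contradiction.

For (b), use the construction with $n-1$ ordinary clocks $x_0,\dots,x_{n-2}$, and keep $\gamma$ as a separate, unused clock. Add an edge of $\mathcal P_2$ from $\mathsf{done}$ to $\ell_0$ that resets $x_0$. Each pass takes at least one time unit, so the strategy above still wins $\mathsf{GDTW}$. The proof of the claim applies to controllers winning for $\mathsf{GTW}$, since they too must leave the test locations. Iterating the claim yields an allowed time-divergent play with infinitely many positions that are not good. ∎

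### 5.2 Time

Lemma 5 records, for each deadline, one of $\Theta(n)$ cells per time unit. We show that a game can use this information as memory, with each window storing one digit in base $K=n-2$.

A *register game* has $k$ registers with values in $\{0,\dots,K-1\}$, initially $0$. It has finitely many control states, one of them initial, and transitions $(s,i,v,v',s_1,s_2)$. In state $s$, Eve picks a transition from $s$ such that register $i$ contains $v$. That register is set to $v'$, and Adam picks the next state among $s_1$ and $s_2$. Eve wins if she can play forever.

**Lemma 9.** *Fix $K\ge2$. From a register game with $k$ registers, one can build in polynomial time a TG with $K+2$ clocks, $k$ dimensions, two priorities, window sizes $1$ and constants at most $1$, with the following properties. If Eve wins, then $\mathcal P_1$ wins $\mathsf{GDTW}$. Otherwise, $\mathcal P_1$ does not win $\mathsf{GTW}$.*

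*Proof.* The clocks are $x_0,\dots,x_{K-1},y$ and $\gamma$. A dimension is *on* in the locations where it has priority $1$, and *off* in the others. Edges belong to $\mathcal P_1$ unless stated otherwise.

**Periods and sectors.** The initial location $\mathsf{start}$ has all dimensions off and invariant $x_0\le1$. Player $\mathcal P_2$ can return to it from any other location, resetting $x_0$. Player $\mathcal P_1$ leaves it when $x_0=1$, resetting $x_0$, at a date that we call $u_0$.

The play is then divided into *periods*, each made of *sectors* $0,\dots,K-1$. The location records the current sector.

In period $0$, the invariant is $x_0\le1$. Player $\mathcal P_1$ must switch all dimensions on, by a single edge, during sector $0$. It enters each sector $b\ge1$ at a date $u_b$ of its choice, resetting $x_b$. The period ends with an edge that has guard $x_0=1$ and resets $x_0$.

In later periods, sector $b$ has invariant $x_{b+1}\le1$, with indices modulo $K$. It ends with an edge that has guard $x_{b+1}=1$ and resets $x_{b+1}$. Hence, writing $u_K=u_0+1$, sector $b$ of period $\pi$ lasts from $u_b+\pi$ to $u_{b+1}+\pi$.

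**Simulating a transition.** A *service* of a dimension switches it off and on again at the same date. It consists of two edges. The first resets $y$, and the location between them has the additional invariant $y\le0$.

The location stores a control state $s$ and a checksum $S$. At the end of period $0$, these are the initial state and $0$. Player $\mathcal P_1$ selects a transition $(s,i,v,v',s_1,s_2)$ and simulates it over two periods, subject to the following rules.

- In the first period, it must switch dimension $i$ off during sector $v$. In the second, it must switch dimension $i$ on during sector $v'$.
- In each period, it may perform up to $k-1$ services of dimensions other than $i$. The period can end only if exactly $k-1$ services took place and their sector numbers sum to $S-v$.
- The second period ends either by an edge of $\mathcal P_1$ that sets the control state to $s_1$, or by an edge of $\mathcal P_2$ that sets it to $s_2$. Both replace $S$ by $S-v+v'$.

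The location stores the number of services and the sum of their sectors, but not the set of dimensions served. The game therefore has polynomial size.

**Faithfulness.** Consider a part of a play that begins in $\mathsf{start}$, does not return there, and has only good positions. At the end of period $0$, and after each simulated transition, let $\mathrm{val}_j$ be the sector in which dimension $j$ was last switched on. We show by induction that this happened during the period just completed, that $\mathrm{val}_j$ is the content of register $j$, and that $S=\sum_j\mathrm{val}_j$. This holds after period $0$.

Suppose that it holds after period $\pi$, and that the next two periods are completed. Dimension $j$ must be switched off strictly before date $u_{\mathrm{val}_j+1}+\pi+1$. This happens in a sector of period $\pi+1$ numbered at most $\mathrm{val}_j$.

It follows that $v\le\mathrm{val}_i$ and that every $j\ne i$ is served. There are only $k-1$ services, so each $j\ne i$ is served exactly once, in a sector $v_j\le\mathrm{val}_j$. The test at the end of the period gives
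$$v+\sum_{j\ne i}v_j=S=\sum_j\mathrm{val}_j.$$
All these inequalities are thus equalities. In particular, the selected transition is legal. In the second period, the same argument shows that each $j\ne i$ is again served exactly once, in sector $\mathrm{val}_j$. Dimension $i$ is switched on in sector $v'$. This completes the induction.

**If Eve wins.** Player $\mathcal P_1$ chooses $u_b=u_0+b/K$ and follows her strategy. It switches dimensions on only at interior dates of the prescribed sectors. If a dimension is switched on at date $w$, it is switched off at an interior date of the same sector of the next period, before $w+1$. Such a date exists because $w$ was interior.

When interrupted by $\bot$, player $\mathcal P_1$ repeats its proposal. A return to $\mathsf{start}$ only closes windows early. Each period contains boundedly many edges, and each stay in $\mathsf{start}$ lasts one time unit. Hence $\mathcal P_1$ is responsible for finitely many rounds in bounded time, and it wins $\mathsf{GDTW}$.

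**If Eve does not win.** Adam can then force her to get stuck. Suppose that $\mathcal P_1$ has a winning strategy for $\mathsf{GTW}$. From $\mathsf{start}$, let $\mathcal P_2$ yield, except that it takes its own edge at the end of a transition when Adam chooses $s_2$.

If this goes on forever, time must diverge, so the invariants force infinitely many periods. By faithfulness, some position is not good. A finite prefix witnesses this, and after that prefix $\mathcal P_2$ returns to $\mathsf{start}$. Repeating the process gives a time-divergent play that violates $\mathsf{GTW}$, a contradiction. ∎

**Theorem 10.** *Fix $n\ge4$ and either objective. No deterministic multi-tape Turing machine decides realizability for TGs with $n$ clocks and $k$ dimensions in time $(n-2)^{k/5}\cdot|\mathcal G|^{O(1)}$. This holds even with two priorities, window sizes $1$ and constants at most $1$.*

*Proof.* Let $K=n-2$. The time hierarchy theorem [13] states that $\mathrm{DTIME}(T_2)\not\subseteq\mathrm{DTIME}(T_1)$ when $T_2$ is time-constructible and $T_1\log T_1=o(T_2)$. Hence some language is decidable in time $O(K^z)$ on inputs of length $z$, but not in time $O(K^{0.9z})$. A single-tape machine decides it in time $O(K^{2z})$. We may assume that, on acceptance, this machine idles forever on its initial cell, with a fixed state and symbol.

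We apply the simulation of deterministic time by alternating space [6]. Eve maintains a claim about the content of one tape cell at one time, including the state if the head is there. She begins by claiming acceptance at the time bound. She justifies a claim by giving consistent contents for the three relevant cells one step earlier, and Adam picks one of them as the next claim. At time $0$, the claim is compared with the input. Eve can then loop forever if it is correct, and is stuck otherwise. She wins if and only if the machine accepts.

The time and the cell number each take $2z+O(1)$ digits in base $K$. We store them in $k=4z+O(1)$ registers and process them one digit at a time. The claim, the digit index and the carry are kept in the control state, and the input is hard-wired. This is a register game of size polynomial in $z$.

By Lemma 9, the supposed algorithm would decide the language in time $K^{0.8z}z^{O(1)}$, a contradiction. ∎

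### 5.3 Memory

A controller with few clocks must keep the digits of Lemma 9 in its memory.

**Proposition 11.** *Fix $n\ge4$, $m$ and $N$. For every $k$, there is a TG of size $k^{O(1)}$ with $n$ clocks, $k$ dimensions, two priorities and window sizes $1$, in which $\mathcal P_1$ wins $\mathsf{GDTW}$, and every controller with $m$ clocks and granularity $1/N$ winning for $\mathsf{GDTW}$ has at least $(n-2)^k/k^{O(1)}$ memory states.*

*Proof.* Apply Lemma 9, with $K=n-2$, to the following register game. In $O(k)$ transitions, Adam's choices write an arbitrary vector into the registers. The game then stays in a state $f$ with transitions $(f,1,v,v,f,f)$ for all $v$. Eve wins.

Fix a winning controller. For each of the $K^k$ vectors, take an allowed history that writes it without returning to $\mathsf{start}$, and that ends on reaching $f$. All clock values are then $O(k)$, so these histories end in only $k^{O(1)}$ pairs of a location and a region.

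Suppose that two of them end with the same location, region and memory state. Extend the first by letting $\mathcal P_2$ yield. By faithfulness, the sectors in which the dimensions are switched off in the next period spell out the first vector. An $N$-warp relating the two final valuations turns this extension into an allowed extension of the second history, with the same sectors. By faithfulness again, the two vectors are equal. The bound follows. ∎

### 5.4 Wrap-up

**Theorem 12.** *Consider TGs with $n$ clocks, including $\gamma$, and $k$ window parity objectives.*

1. *Over the games that $\mathcal P_1$ wins, the worst-case number of clocks needed by a winning controller (Definition 1) is exactly $\min(k,2n)$ for $\mathsf{GDTW}$ and $n\ge2$. It lies between $\min(k,2n-2)$ and $\min(k,2n)$ for $\mathsf{GTW}$ and $n\ge3$.*
2. *For fixed $n\ge4$ and fixed positive bounds on the constants, priorities and window sizes, realizability of either objective is decidable in time $n^{O(k)}|\mathcal G|^{O(1)}$. It is not decidable by a deterministic Turing machine in time $(n-2)^{k/5}|\mathcal G|^{O(1)}$.*

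*Proof.* Combine Theorems 7, 8 and 10. ∎

For direct objectives and $n\ge2$, the use of one clock per window in [14] is thus optimal in the worst case precisely when $k\le2n$. Further windows cost memory and computation time, but no clocks. Moreover, for no function $f$ does a single algorithm run in time $f(n)\,2^{O(k)}|\mathcal G|^{O(1)}$, even with two priorities and unit windows. We have not determined the exact number of clocks for the prefix-independent objective, nor the best constant in the exponent of $n^{\Theta(k)}$.
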